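\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\imm}{imm}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\chv}{{\mathbf c}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Nearly decomposable Bayesian network structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network structure is determined by the entries of its characteristic imset for pairs and triples of variables. It is decomposable exactly when these entries show no immorality. We ask how well these facts tolerate errors. If a network has few immoralities, how close is it to a decomposable one? And how many variables must be inspected to see that a vector is far from every characteristic imset?

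We answer the first question up to a constant factor. The least density of immoralities in a large network that is $\eps n^2$ edge changes away from every decomposable model is $\Theta(\eps^3/\log(1/\eps))$, where $n$ is the number of variables. This also gives the exact rate in the only non-trivial polynomial case of the induced removal lemma for ordered graphs. For the second question, $O(\eps^{-1}\log(1/\eps))$ random variables suffice for general structures, and $O(\eps^{-3}\log^2(1/\eps))$ for decomposable ones. The latter bound improves the known sample size $O(\eps^{-37})$ for testing chordal graphs.
\end{abstract}

\section{Introduction}

A {\em Bayesian network structure} is the conditional independence model of an acyclic directed graph. Two such graphs define the same model if and only if they have the same skeleton and the same {\em immoralities}, that is, the same induced subgraphs $a\to c\leftarrow b$ \cite{VP}. The models without immoralities are the {\em decomposable} ones. They correspond to chordal graphs and have explicit maximum likelihood estimates \cite{Lau}.

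Hemmecke, Lindner and Studen\'y \cite{HLS} represent each structure by a $0$-$1$-vector, its {\em characteristic imset}. They show that the entries for pairs and triples determine the whole vector, and that the imset of a decomposable model is the indicator of its cliques. They also give a procedure that decides whether a vector is a characteristic imset. All these statements concern exact vectors, and the procedure reads its entire input.

In this paper we study their approximate versions. The number of immoralities counts the triples at which a characteristic imset differs from the clique indicator of its skeleton. Suppose that this number is $\delta n^3$, where $n$ is the number of variables and $\delta$ is small. How many edges have to be changed to reach a decomposable model? The immoralities cannot simply be removed one at a time, because both inserting and deleting an edge may create many new ones.

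We show that
\[
  O\bigl((\delta\log(1/\delta))^{1/3}\,n^2\bigr)
\]
changes always suffice, and that this is best possible, including the logarithm. The changes preserve a given topological order and are found by a randomized polynomial-time procedure. The lower bound holds even if the order may be changed.

The closest earlier work comes from extremal graph theory. Once a topological order is fixed, an immorality is an induced ordered subgraph on three nodes. The removal lemma of Alon, Ben-Eliezer and Fischer \cite{ABF} therefore shows that $o(n^3)$ immoralities can be removed by $o(n^2)$ changes. Gishboliner and Tomon \cite{GT} proved that the dependence is polynomial for this pattern. They also proved that, up to complementation and reversal of the order, it is polynomial for no other ordered graph on three or more nodes. Their theorem does not determine the exponent. Our result gives the exact order of growth in this exceptional case.

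We then turn to recognizing characteristic imsets from a few entries. If a vector is $\eps$-far from all of them, we show that this is visible on $O(\eps^{-1}\log(1/\eps))$ random variables, which is optimal up to the logarithm. Together with the removal theorem, this yields a test for decomposable models, and for chordal graphs, that samples $O(\eps^{-3}\log^2(1/\eps))$ nodes. The best earlier bound for chordal graphs that we know of is $O(\eps^{-37})$, due to de Joannis de Verclos \cite{JdV}.

In short, the number of immoralities controls the distance to the decomposable models at a rate that can be determined exactly. This is the main result and is proved in Section \ref{sec.removal}. The tests follow in Section \ref{sec.testing}.

\section{Basic concepts}

Throughout, $N$ is a set of $n$ variables, also called nodes. Logarithms are natural unless a base is shown, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

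\subsection{Graphical concepts}

We abbreviate ``acyclic directed graph'' to DAG. The {\em skeleton} of a DAG is its underlying undirected graph. Walks, paths and components always refer to the skeleton. For two graphs over $N$, directed or not, $\dist(G,H)$ is the number of pairs that are adjacent in exactly one of them.

An {\em immorality} with {\em apex} $y$ is a triple $\{u,w,y\}$ with $u\to y\leftarrow w$ in which $u$ and $w$ are not adjacent. We write $\imm(G)$ for the number of immoralities of $G$, and $\imm(y)$ for the number of those with apex $y$. A set of nodes is {\em moral} if it contains no immorality. An undirected graph is {\em chordal} if it has no induced cycle of length four or more. Equivalently, it is the skeleton of a DAG without immoralities \cite{Lau}.

When a DAG is given, we fix a topological order and identify $N$ with $\{1,\dots,n\}$, so that $u\to y$ implies $u<y$. The next fact is a form of the path lemma of Rose, Tarjan and Lueker \cite{RTL}.

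\begin{lemma}\label{lem.path}
Let $u<w$ be nodes of a moral set $R$. If there is a walk in $R$ from $u$ to $w$ in which every node after the first is at least $w$, then $u\to w$.
\end{lemma}

\boproof A shortest such walk is a path. If it had inner nodes, the largest of them would be a child of both its neighbours on the path. These neighbours would be adjacent because $R$ is moral, and the path could be shortened. \eoproof

\subsection{Characteristic imsets}

The {\em characteristic imset} $\chv_G$ of a DAG $G$ has an entry for every $T\subseteq N$ with $|T|\geq 2$. By \cite[Theorem 3.2]{HLS}, this entry is $1$ if $T\setminus\{i\}\subseteq\pa_G(i)$ for some $i\in T$, and $0$ otherwise. Here $\pa_G(i)$ is the set of parents of $i$.

We call the entries with $|T|\in\{2,3\}$ the {\em band} of $G$. The pair entries describe the skeleton, and the triples with entry $1$ are the triangles and the immoralities. Thus the band determines the structure. Its restriction to the subsets of $S\subseteq N$ is the band of the subgraph induced by $S$. Moreover,
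\begin{equation}\label{eq.last}
  \chv_G(\{v,x,y\})=\chv_G(\{v,x\})\,\chv_G(\{v,y\})\qquad\mbox{whenever } x<y<v.
\end{equation}
The band of a chordal graph is that of any acyclic orientation without immoralities. It is the indicator of the edges and triangles.

\section{Removing immoralities}\label{sec.removal}

We first prove the following upper bound. The matching examples are given in Section \ref{ssec.lower}.

\begin{theorem}\label{thm.upper}
There is a constant $C\geq 1$ with the following property. For every DAG $G$ over $N$ and every $0<\eps\leq 1/3$, there is a DAG $H$ without immoralities that has the same topological order and satisfies
\[
  \dist(G,H)\leq C\left(\eps n^2+\frac{\imm(G)\log(1/\eps)}{\eps^2 n}\right).
\]
\end{theorem}

The proof is recursive. A random sample selects a chain of nodes and divides the other nodes into groups with few arcs between them. We repair the arcs into the chain and then treat each group separately.

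\subsection{Splitting a set of nodes}

Fix $G$, a set $W\subseteq N$ of $m$ nodes, and a node $z\in W$.

\begin{definition}\rm
Let $z\in R\subseteq W$ and $y\in W$. The {\em height} $h_R(y)$ is the maximum, over all paths from $y$ to $z$ in $R\cup\{y\}$, of the smallest node of the path. It is $0$ if there is no such path. If $h_R(y)<y$, the {\em label} of $y$ is the largest node in the component of $y$ in $\{x\in R\cup\{y\}: x>h_R(y)\}$.

For a fixed set $S$ with $z\in S\subseteq W$, write $h=h_S$. The {\em trunk} is $T=\{y\in W: h(y)=y\}$, and the nodes of $T\cap S$ are the {\em pivots}. Two nodes of $W\setminus T$ are in the same {\em group} if they have the same height and the same label. An arc $u\to y$ inside $W$ is {\em regular} if $u$ and $y$ are in the same group, or if $u\in T$ and $u\leq h(y)$.
\end{definition}

Note that $h_R(y)\leq\min\{y,z\}$, and that the height and label of $y$ depend on $R$ only through $R\cup\{y\}$.

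\begin{lemma}\label{lem.sample}
Choose $z\in W$ uniformly. Independently, put each node of $W$ into a set $S_0$ with probability $p>0$, and let $S=S_0\cup\{z\}$.
\begin{itemize}
\item[(a)] The expected number of irregular arcs inside $W$ is at most $3m/p$.
\item[(b)] For each $y\in W$, the expected size of the group of $y$ is at most $m/2$, where the size is taken to be $0$ if $y\in T$.
\end{itemize}
\end{lemma}

\boproof (a) Fix $z$. For every $R$ containing $z$ and every $y\in R$, select up to two paths. If $h_R(y)>0$, select a shortest path from $y$ to $z$ among the nodes of $R$ that are at least $h_R(y)$. If $h_R(y)<y$, select a shortest path from $y$ to its label among the nodes of $R$ that exceed $h_R(y)$. Each of these paths contains at most one neighbour of $y$. Call these at most two neighbours the {\em witnesses} of $y$ in $R$. Deleting from $R$ a neighbour of $y$ that is neither a witness nor $z$ changes neither the height nor the label of $y$.

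Let $u\to y$ be an arc with $u,y\neq z$, and put $R=S\cup\{u,y\}$. Since $u$ and $y$ are adjacent, we have $h_R(y)\geq h_R(u)\geq\min\{u,h_R(y)\}$. Hence
\[
  h_R(u)=\min\{u,h_R(y)\}.
\]
If $h_R(u)=u$, then $u\leq h_R(y)$. Otherwise $u$ and $y$ have the same height in $R$ and, being adjacent, the same label. So the arc is regular with respect to $S$, unless one of its ends is a witness of the other in $R$.

The set $S\cup\{u,y\}$ is distributed as $S$ conditioned on $u,y\in S_0$, an event of probability $p^2$. The expected number of irregular arcs that avoid $z$ is therefore at most $p^{-2}$ times the expected number of arcs inside $S_0$ in which one end is a witness of the other in $S$. This is at most $p^{-2}\cdot 2\,\E|S_0|=2m/p$. At most $m$ further arcs meet $z$.

(b) Fix $S_0$. Let $g(y')$ be the maximum, over all paths from $y$ to $y'$ with inner nodes in $S_0$, of the smallest node of the path, and $0$ if there is none. Then $g(y)=y$ and $h(y)=g(z)$.

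We claim that every $y'$ in the group of $y$ has $g(y')>g(z)$. This is clear for $y'=y$. Otherwise, $y$ and $y'$ are joined to their common label through nodes of $S\cup\{y,y'\}$ that exceed $h(y)=h(y')$. These paths avoid $z$, by the definition of height, and the claim follows. Finally, $g$ does not depend on $z$, and at most $m^2/2$ ordered pairs $(y',z)$ satisfy $g(y')>g(z)$. \eoproof

{\bf Remark.} The counting in (a) is a backwards analysis, of the kind used by Chan \cite{Chan} to prove the sampling lemma of Karger, Klein and Tarjan for minimum spanning trees. If $S=W$ is moral, the trunk is the path from $z$ to the root in the elimination tree of sparse matrix theory \cite{Liu}.

Lemma \ref{lem.sample} holds for every DAG. Morality enters in the next statement. Let $q_1<\dots<q_r=z$ be the pivots, and put $q_0=0$.

\begin{lemma}\label{lem.pivots}
Let $y\in W$, $u\in N$ and $1\leq i\leq r$.
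\begin{itemize}
\item[(a)] If $y\notin T$, then $h(y)\in\{q_0,\dots,q_r\}$.
\item[(b)] If $y\in T$, $q_{i-1}<y<q_i$ and $S\cup\{y\}$ is moral, then $y\to q_i$.
\item[(c)] If $u\to y$, $u<q_i\leq h(y)$ and $S\cup\{u,y\}$ is moral, then $u\to q_i$.
\end{itemize}
\end{lemma}

\boproof The smallest node of a path in $S$ that ends at $z$ is a pivot. If $h(y)>0$, apply this to a path that attains $h(y)$, with its first node $y$ removed. This proves (a). In the situation of (b), it shows that all nodes of that path other than $y$ are at least $q_i$. Since $q_i$ is a pivot, the path can be continued from $z$ to $q_i$ through nodes of $S$ that are at least $q_i$. Lemma \ref{lem.path} gives (b). For (c), apply Lemma \ref{lem.path} to the walk $u,y,\dots,z,\dots,q_i$ obtained in the same way. \eoproof

\subsection{The repair procedure}

Put $L=\log(1/\eps)\geq 1$. In what follows, adjacency and immoralities refer to the original graph $G$, unless $H$ is mentioned.

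A {\em task} $(U,W)$ consists of two sets of nodes such that $W\neq\emptyset$ and every node of $U$ is smaller than every node of $W$. Its {\em size} is $m=|W|$. Its {\em pairs} are the pairs $(u,y)$ with $u\in U\cup W$, $y\in W$ and $u<y$. To solve the task means to decide which of these pairs are arcs of $H$, subject to the following condition on the chosen arcs:
\begin{equation}\label{eq.task}
  u\to y,\quad w\to y,\quad u<w,\quad w\in W\qquad\Longrightarrow\qquad u\to w.
\end{equation}
A solution of $(\emptyset,N)$ is a DAG without immoralities.

Let $J$ be the number of immoralities with at least two nodes in $W$. If $J=0$, in particular if $m=1$, we keep the arcs of $G$. Otherwise put
\begin{equation}\label{eq.p}
  p=\min\left\{\frac{L}{\eps n},\ \frac{1}{4J^{1/3}}\right\}.
\end{equation}
If $m\leq\max\{\eps n,1/p\}$, we keep the arcs from $U$ to $W$ and delete all arcs inside $W$. This satisfies (\ref{eq.task}) and makes at most $\eps nm+m/p$ changes. In all other cases we {\em split} the task in four steps.

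{\em Step 1: the sample.} Choose $z$ and $S$ as in Lemma \ref{lem.sample}, conditioned on $S$ being moral. Before conditioning, a given set of $a$ nodes lies in $S$ with probability at most
\begin{equation}\label{eq.contain}
  p^a+ap^{a-1}/m\leq(2p)^a.
\end{equation}
So $S$ is moral with probability at least $1-8p^3J\geq 7/8$. The conditioning therefore increases the expectation of a non-negative quantity by a factor of at most $8/7$. Call a node $x\in U\cup W$ {\em good} if $S\cup\{x\}$ is moral, and {\em bad} otherwise. All pivots are good.

{\em Step 2: the chain.} For $1\leq i\leq r$, let
\[
  T_i=\{y\in T: y \mbox{ is good},\ q_{i-1}<y<q_i\},\qquad
  D_i=\{y\in W: h(y)>q_{i-1}\},
\]
and put $d_i=|D_i|$. By Lemma \ref{lem.pivots}(b),
\begin{equation}\label{eq.segment}
  T_i\subseteq\pa_G(q_i).
\end{equation}
We {\em discard} a node of $T_i$ if $d_i<\eps n$, or if it has more than $\eps d_i$ non-neighbours among the other nodes of $T_i$. Let $K_i$ be the set of remaining nodes of $T_i$, and put $K_{r+1}=\emptyset$. The {\em chain} $K$ consists of the pivots and the sets $K_i$.

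{\em Step 3: the arcs into the chain.} Only good nodes $u\in U\cup K$ receive children in $K$. For such a node, let $i(u)$ be the least index $i$ with $u<q_i$ and $u\not\to q_i$, or $r+1$ if there is none. By (\ref{eq.segment}) we have $u\notin K_{i(u)}$, so $u$ precedes all nodes of $K_{i(u)}$. Suppose that $u$ has $c$ children in $K_{i(u)}$ in the graph $G$. In $H$, its children in $K$ are the nodes $y\in K$ with $u<y\leq q_{i(u)-1}$, together with the first $c$ nodes of $K_{i(u)}$.

{\em Step 4: the subtasks.} Put $U_0=U$ and $U_i=\{q_i\}\cup\pa_H(q_i)$ for $i\geq 1$. We recursively solve
\begin{itemize}
\item $(U_0,\{y\})$ for every bad $y\in W$,
\item $(U_{i-1},\{y\})$ for every discarded $y\in T_i$,
\item $(U_i,W')$ for every group of height $q_i$ whose set $W'$ of good nodes is non-empty.
\end{itemize}
By Lemma \ref{lem.pivots}(a), the second sets of these subtasks partition $W\setminus K$. A pair of $(U,W)$ is {\em passed on} if it belongs to a subtask, and {\em settled} otherwise. A settled pair is an arc of $H$ only if Step 3 made it one.

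\begin{lemma}
The procedure terminates and solves the task.
\end{lemma}

\boproof Since $z\in K$, the subtasks are smaller, and we use induction. Let $u,w,y$ be as in the hypothesis of (\ref{eq.task}). If $y\in K$, then $w\in K$. The $H$-children of $u$ in $K$ form an initial interval of $\{x\in K: x>u\}$, so $u\to w$ in $H$.

Now let $y$ belong to a subtask $(U_i,W')$. If $w\in W'$, the induction hypothesis applies. Otherwise $i\geq 1$ and $u,w\in U_i$. Then either $w=q_i$, or the first case applies with $q_i$ in place of $y$. \eoproof

\subsection{Counting the changes}

Consider one split. An {\em error} is a settled pair on which $G$ and $H$ differ. A pair $(u,y)$ of the task is {\em exceptional} if one of the following holds:
\begin{itemize}
\item $u$ is bad, or $u\in W$ and $y$ is bad;
\item $u$ and $y$ form an immorality with a third node that lies in $S$;
\item $u\to y$ is an irregular arc inside $W$.
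\end{itemize}
Let $X$ be the number of exceptional pairs. Every bad node forms an immorality with two nodes of $S$. Hence Lemma \ref{lem.sample}(a) and (\ref{eq.contain}), together with $mp>1$ and $p^3J\leq 1/64$, give
\begin{equation}\label{eq.X}
  \E X\leq\frac87\left(2m\cdot 3J(2p)^2+3J\cdot 2p+\frac{3m}{p}\right)\leq\frac{4m}{p}.
\end{equation}

\begin{lemma}\label{lem.errors}
Let $Z$ be the number of pairs of the task that are not passed on to a subtask of size at least two. The number of errors of the split is at most
\begin{equation}\label{eq.errors}
  X+\frac{3}{\eps}\sum_{i=1}^r\imm(q_i)+\eps n|T|+4\eps Z+\frac{2}{\eps^2n}\sum_{y\in T}\imm(y).
\end{equation}
\end{lemma}

\boproof Let $(u,y)$ be an error that is not exceptional. If $y$ were bad, then $u\in U$ and the pair would be passed on. So both nodes are good, and $S\cup\{u,y\}$ is moral. We distinguish three kinds of errors.

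{\em Boundary errors.} These are the errors with $u\in U\cup K$ and $y\in K_{i(u)}$. Fix a node $u$ that has such an error and put $i=i(u)$. Then $K_i\neq\emptyset$, so $d_i\geq\eps n$. Step 3 inserts and deletes the same number $a$ of arcs from $u$ to $K_i$, and every new child $w$ precedes every lost child $y$. Among these $a^2$ pairs $\{w,y\}$, at most $a\eps d_i$ are non-adjacent, by Step 2. Each of the others gives an immorality $u\to y\leftarrow w$. Let $I_u$ count the immoralities with smallest node $u$ and apex in $T$. Then $I_u\geq a(a-\eps d_i)$. If $a>2\eps d_i$, this gives $I_u\geq a\eps^2n$. In either case,
\[
  a\leq 2\eps d_i+\frac{I_u}{\eps^2n}.
\]
We have $u\notin U_j$ for all $j\geq i$, so the $d_i$ pairs $(u,x)$ with $x\in D_i$ are all counted by $Z$. Summing $2a$ over $u$ gives the last two terms of (\ref{eq.errors}).

{\em Other insertions.} Here $u<y\leq q_{i(u)-1}$. All pivots in this range are children of $u$ in $G$, so $y\in K_i$ for some $i<i(u)$. By (\ref{eq.segment}), $u\to q_i\leftarrow y$ is an immorality. There are at most $\sum_i\imm(q_i)$ such errors.

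{\em Other deletions.} We claim that, for some $j$, one end of the deleted arc $u\to y$ is a discarded node of $T_j$ and the other end lies in $D_j$.

If $u\in W$, the arc is regular. It was not passed on, so $u\in T$ and $u\leq h(y)$. This proves the claim when $u$ is discarded. We may thus assume that $u\in U\cup K$. Let $i\geq 0$ be the largest index with $q_i\leq h(y)$.

Suppose first that $u\in U$ or $u\leq q_i$. Lemma \ref{lem.pivots}(c) shows that $i(u)>i$, and hence $u\in U_i$. If $y\notin K$, then the subtask of $y$ has first set $U_i$, and the pair is passed on. If $y\in K$, then $y=q_i$ or $y\in K_{i+1}$, so the arc is either kept or is a boundary error. None of these is possible.

Therefore $u\in K$ and $q_i<u\leq h(y)$. By Lemma \ref{lem.pivots}(a), $y$ lies in the trunk, so $u,y\in T_{i+1}$. By (\ref{eq.segment}) we have $i(u)>i+1$. The arc is thus kept unless $y$ is discarded. As $u\in D_{i+1}$, the claim follows.

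It remains to charge $d_j$ to every discarded node of $T_j$. The indices with $d_j<\eps n$ contribute at most $\eps n|T|$ in total. For any other index, (\ref{eq.segment}) shows that $T_j$ contains at most $\imm(q_j)$ non-adjacent pairs. So at most $2\imm(q_j)/(\eps d_j)$ of its nodes are discarded, and they contribute at most $2\imm(q_j)/\eps$. Since $1+2/\eps\leq 3/\eps$, we obtain (\ref{eq.errors}). \eoproof

{\bf Proof of Theorem \ref{thm.upper}.} Run the procedure on $(\emptyset,N)$ and put $I=\imm(G)$. Every pair on which $G$ and $H$ differ is an error of a split, or a change made by a task that is not split. We bound the expected total.

Let $m_k(y)$ be the size of the task $(U,W)$ at recursion depth $k$ with $y\in W$, and $0$ if there is none. Lemma \ref{lem.sample}(b), with the factor $8/7$ from the conditioning, gives $\E\,m_k(y)\leq(4/7)^kn$. Only tasks of size above $\eps n$ are split. By Markov's inequality, the expected number of splits with $y\in W$ is at most
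\begin{equation}\label{eq.depth}
  \sum_{k\geq0}\min\{1,(4/7)^k/\eps\}=O(L).
\end{equation}
In particular, the sizes of all tasks have expected sum $O(Ln)$.

The sets $W$ at depth $k$ are disjoint, so their numbers $J$ add up to at most $I$. With sums taken over the tasks at that depth, the inequalities of H\"older and Jensen give
\[
  \E\sum mJ^{1/3}\leq\E\Bigl(\sum m\cdot\sum m^2\cdot\sum J\Bigr)^{1/3}\leq(4/7)^{k/3}\,nI^{1/3},
\]
because $\sum m^2=\sum_y m_k(y)$. By (\ref{eq.p}), the sum of $m/p$ over all tasks with $J>0$ therefore has expectation $O(\eps n^2+nI^{1/3})$. By (\ref{eq.X}), the same bound holds for the sum of the terms $X$. It also holds for the changes made by unsplit tasks, since their sets $W$ are disjoint.

Every node lies in at most one trunk, because trunk nodes go to the chain or to subtasks of size one. Similarly, every pair is counted by $Z$ in at most one split. The last three terms of (\ref{eq.errors}) thus add up to at most $3\eps n^2+2I/(\eps^2n)$.

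For the second term, consider a split and a node $x\in W$. Whether $x\in T$ is determined by $z$ and $S_0\setminus\{x\}$. Given these, the probability of $x\in S_0$ is at most $p$ even after conditioning, because subsets of moral sets are moral. Hence, in this split,
\[
  \Pr(x\mbox{ is a pivot})\leq\Pr(x=z)+p\Pr(x\in T)\leq\frac{2}{\eps n}+\frac{L}{\eps n}\Pr(x\in T).
\]
Sum this over the splits, using (\ref{eq.depth}) and the fact that $x$ lies in at most one trunk. The probability that $x$ ever becomes a pivot is $O(L/(\eps n))$. The second terms therefore have expected sum $O(LI/(\eps^2n))$.

Finally, $nI^{1/3}$ is the geometric mean of $\eps n^2$, $\eps n^2$ and $I/(\eps^2n)$. So the expected value of $\dist(G,H)$ is $O(\eps n^2+LI/(\eps^2n))$. \eoproof

\begin{corollary}\label{cor.removal}
There is a constant $0<c_0\leq 1$ such that the following statements hold for every DAG $G$ over $N$.
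\begin{itemize}
\item[(a)] If $0<\eps\leq1/3$ and $\imm(G)\leq c_0\eps^3n^3/\log(1/\eps)$, then at most $\eps n^2$ changes remove all immoralities.
\item[(b)] If $\imm(G)=\delta n^3>0$, then $O((\delta\log(1/\delta))^{1/3}n^2)$ changes remove all immoralities.
\end{itemize}
In both cases the topological order is preserved.
\end{corollary}

\boproof For (a), apply Theorem \ref{thm.upper} with $\eps/(2C)$ in place of $\eps$. For (b), take $\eps=(\delta\log(1/\delta))^{1/3}$, which is at least $\delta$. If this value exceeds $1/3$, delete all arcs. \eoproof

{\bf Remark.} The procedure runs in expected polynomial time, since it makes at most $n$ splits and each attempt to draw a moral sample succeeds with probability at least $7/8$. The usual moralization and triangulation, which only insert edges, cannot give such a bound. An acyclic orientation of a bounded-degree expander has $O(n)$ immoralities. Its treewidth is linear, however, so each of its chordal supergraphs has $\Omega(n^2)$ edges.

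\subsection{Networks that are expensive to repair}\label{ssec.lower}

The logarithm in Theorem \ref{thm.upper} comes from the depth of the recursion. We now show that it is needed, by constructing a network with obstructions at every depth.

\begin{theorem}\label{thm.lower}
For every sufficiently small $\eps>0$ and every $n\geq n_0(\eps)$, there is a DAG $G$ on $n$ nodes with $\imm(G)=O(\eps^3n^3/\log(1/\eps))$ such that $\dist(G,H)>\eps n^2$ for every chordal graph $H$.
\end{theorem}

\boproof Put $\ell=\lfloor\frac12\log_2(1/\eps)\rfloor$. Choose a multiple $M$ of $\ell2^\ell$ and a multiple $k$ of $2^\ell$ with
\[
  n/7\leq M\leq n/6,\qquad 200\,\eps n/\ell\leq k\leq201\,\eps n/\ell.
\]
For small $\eps$ we have $\ell^22^\ell k\leq M$. Take $\ell$ disjoint complete binary trees with levels $0,\dots,\ell$ and call their vertices {\em sites}. Level $j$ contains $\ell2^j$ sites. Each site of level $j<\ell$ has two subtrees below it, numbered $0$ and $1$.

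The node set of $G$ consists of the following disjoint sets, where $0\leq j<\ell$, $1\leq i\leq2^j$ and $e\in\{0,1\}$.
\begin{itemize}
\item There are sets $P_{j,i}^e$ of size $M/(\ell2^j)$. Their union $P$ has $2M$ nodes.
\item Each site $t$ of level $j$ owns a {\em block} of $3k$ nodes. It is made up of sets $A_{t,i}^e$ of size $k/2^j$ and a set $Q_t$ of size $k$.
\item Each site of level $\ell$ owns $M/(\ell2^\ell)$ {\em end nodes}.
\end{itemize}
These are at most $6M$ nodes, and we add isolated nodes to reach $n$. The edges are as follows.
\begin{itemize}
\item The set $P$ is a clique.
\item Two nodes of the block of $t$ are adjacent, unless one lies in $A_{t,i}^0$ and the other in $A_{t,i}^1$ for the same $i$.
\item The clique $Q_t\cup\bigcup_iA_{t,i}^e$ is completely joined to the nodes owned by the sites in subtree $e$ below $t$.
\item The set $P_{j,i}^e$ is completely joined to all blocks of levels less than $j$. At each site $t$ of level $j$, it is completely joined to $A_{t,i}^e$ and to $A_{t,i'}^0\cup A_{t,i'}^1$ for all $i'<i$.
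\end{itemize}
We direct the edges along an order in which $P$ comes first and the sites follow by increasing level. Within a block, the sets $A_{t,i}^e$ are ordered by increasing $i$, and $Q_t$ comes last.

Let us count the immoralities. The parents of a node of $P$ lie in the clique $P$. Let $y$ be owned by a site $t$. Its parents at the sites above $t$ form a clique, and an end node has no other parents. If $y$ lies in a block, this clique is completely joined to that block and to the parents of $y$ in $P$. Moreover, a neighbour of $y$ in $P$ is adjacent to every parent of $y$ within the block. So every immorality lies in a single block, with one parent in some $A_{t,i}^0$ and the other in $A_{t,i}^1$. Hence
\[
  \imm(G)\leq\sum_{j<\ell}\ell2^j\cdot2^j\cdot(k/2^j)^2\cdot3k=3\ell^2k^3=O(\eps^3n^3/\ell).
\]

To bound the distance, choose in turn, and uniformly, a level $j<\ell$, a site $t$ of that level and an index $i\leq2^j$. Then choose, independently and uniformly, a node $q\in Q_t$ and, for $e=0,1$, nodes $u_e\in P_{j,i}^e$ and $a_e\in A_{t,i}^e$ and an end node $y_e$ in subtree $e$ below $t$. The skeleton of $G$ contains the cycle
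\[
  u_0,\ a_0,\ y_0,\ q,\ y_1,\ a_1,\ u_1,\ u_0,
\]
and it contains none of the five pairs $u_1a_0$, $u_0a_1$, $u_0q$, $u_0y_0$, $u_0y_1$.

In a chordal graph, every edge of a cycle forms a triangle with some node of that cycle. (Take a shortest cycle through the edge that uses only these nodes.) Applied to $u_0u_1$, this shows that a chordal graph $H$ must differ from $G$ on one of the seven edges or five non-edges just listed.

Each of these twelve random pairs takes any given value with probability at most the following, where $j$ is determined by that value:
\[
\begin{array}{c|c|c|c|c}
u_0u_1 & u_ea_{e'} & u_0q & a_ey_e,\ qy_e & u_0y_e\\ \hline
\rule{0pt}{4ex}\dfrac{\ell2^j}{M^2} & \dfrac1{\ell Mk} & \dfrac1{2^j\ell Mk} & \dfrac2{\ell Mk} & \dfrac2{M^2}
\end{array}
\]
Since $\ell^22^\ell k\leq M$, all entries are at most $2/(\ell Mk)$. The union bound gives $1\leq24\dist(G,H)/(\ell Mk)$. Thus $\dist(G,H)\geq\ell Mk/24\geq\frac{200}{168}\,\eps n^2$. \eoproof

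{\bf Remark.} For an ordered graph $F$ on $f$ nodes, consider the supremum $\delta_F(\eps)$ of all $\delta$ such that every ordered graph on $n$ nodes with at most $\delta n^f$ induced copies of $F$ can be freed of them by at most $\eps n^2$ changes. For $f\geq3$, Gishboliner and Tomon \cite{GT} show that $\delta_F$ has a polynomial lower bound exactly when $F$ is an immorality, up to complementation and reversal. Corollary \ref{cor.removal}(a) and Theorem \ref{thm.lower} give $\delta_F(\eps)=\Theta(\eps^3/\log(1/\eps))$ for all these $F$.

\section{Testing characteristic imsets}\label{sec.testing}

Being the band of a DAG is preserved under restriction to a subset of the variables. General results on hereditary properties of hypergraphs \cite{AT} imply that such a property can be tested on a sample whose size does not depend on $n$, but they give no polynomial bound on this size.

\subsubsection*{The setting}

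We have query access to a $0$-$1$-vector $\vb$ indexed by the pairs and triples of $N$. If two such vectors differ in $e_2$ pairs and $e_3$ triples, their distance is $e_2/n^2+e_3/n^3$. A vector is {\em $\eps$-far} from a class of bands if its distance from each member exceeds $\eps$, where $0<\eps\leq1/3$.

A {\em sample} of size $s$ consists of $s$ independent uniform nodes. The test reads the entries inside the sample and accepts if they form a band of the required kind. True bands are always accepted, so only the probability of rejection has to be estimated.

\subsection{Testing general structures}

Call a pair $\{x,y\}\subseteq N\setminus\{v\}$ a {\em conflict} of $v$ if $\vb(\{v,x,y\})\neq\vb(\{v,x\})\,\vb(\{v,y\})$. By (\ref{eq.last}), $\vb$ is a band if and only if the nodes can be deleted one by one, each having no conflict among the nodes that remain. This is the elimination procedure of Dor and Tarsi \cite{DT}, written in terms of imsets. It carries out the test in time polynomial in $s$.

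\begin{lemma}\label{lem.test}
For $0<\delta\leq1/3$ there is $s=O(\delta^{-1}\log(1/\delta))$ such that every vector $\vb$ has at least one of the following properties.
\begin{itemize}
\item[(a)] The band of some DAG agrees with $\vb$ on all pairs and on all but at most $\delta n^3$ triples.
\item[(b)] With probability at least $2/3$, the restriction of $\vb$ to a sample of size $s$ is not the band of a DAG.
\end{itemize}
\end{lemma}

\boproof As long as possible, delete a node with at most $\delta n^2$ conflicts among the remaining nodes. If all nodes are deleted, direct each pair with entry $1$ towards the end that was deleted first. Then (\ref{eq.last}) gives (a).

Otherwise we reach a non-empty set $W$ in which every node has more than $\delta n^2$ conflicts. In particular, $|W|\geq\delta n$. View the conflicts of $v\in W$ inside $W$ as the edges of a graph. At least $\delta n$ nodes have degree at least $\delta n$ in this graph, since its degree sum exceeds $2\delta n^2$.

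Let $s=2t+1$, and condition on one draw being $v$. The first $t$ other draws contain a node of such high degree, and the last $t$ contain a neighbour of the first such node, except with probability at most $2e^{-\delta t}$. So, except with probability at most $(2s+1)e^{-\delta t}$, the sample meets $W$ and every sampled node of $W$ has a conflict among the sampled nodes of $W$. None of these nodes can then be the last of them in a topological order. For a suitable $t=O(\delta^{-1}\log(1/\delta))$, we obtain (b). \eoproof

\begin{theorem}\label{thm.test}
A vector that is $\eps$-far from the bands of all DAGs is rejected with probability at least $2/3$ on a sample of size $O(\eps^{-1}\log(1/\eps))$. A sample of size $\Omega(1/\eps)$ is necessary.
\end{theorem}

\boproof The first statement is Lemma \ref{lem.test} with $\delta=\eps$. For the second, let $\eps\leq1/20$, let $n$ be large, and fix a set $B$ of $\lceil4\eps n\rceil$ nodes. Let $\vb$ be $1$ on the triples that meet $B$, and $0$ on all other triples and on all pairs. More than $\eps n^3$ entries are $1$. A DAG with $e$ arcs has at most $en$ triple entries equal to $1$, so $\vb$ is $\eps$-far from all bands. A sample that misses $B$ is accepted. \eoproof

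The argument in Lemma \ref{lem.test} is modelled on the acyclicity test of Bender and Ron \cite{BR}.

\subsection{Testing decomposable models}

Alternative (a) of Lemma \ref{lem.test} leaves a small number of immoralities. For decomposable models they have to be removed, and Corollary \ref{cor.removal} does this.

\begin{theorem}\label{thm.chordal}
There is $s=O(\eps^{-3}\log^2(1/\eps))$ for which the following statements hold.
\begin{itemize}
\item[(a)] Let $\Gamma$ be an undirected graph with $\dist(\Gamma,H)>\eps n^2$ for every chordal graph $H$. With probability at least $2/3$, a sample of size $s$ induces a subgraph of $\Gamma$ that is not chordal.
\item[(b)] A vector that is $\eps$-far from the bands of all chordal graphs is rejected with probability at least $2/3$ on a sample of size $s$.
\end{itemize}
\end{theorem}

\boproof Let $\vb_\Gamma$ denote the indicator of the edges and triangles of a graph $\Gamma$. The band of a DAG with skeleton $\Gamma$ differs from $\vb_\Gamma$ exactly at its immoralities.

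For (a), apply Lemma \ref{lem.test} to $\vb_\Gamma$ with $\delta=c_0\eps^3/\log(1/\eps)$. Corollary \ref{cor.removal}(a) excludes the first alternative. The second gives the claim, because $\vb_\Gamma$ restricts to a band on every set that induces a chordal graph.

For (b), let $\Gamma$ be the graph given by the pair entries of $\vb$. If $\vb$ and $\vb_\Gamma$ differ in more than $\eps n^3/2$ triples, then a sample of size $O(1/\eps)$ contains one of them with probability at least $2/3$, and is rejected. Otherwise $\vb_\Gamma$ is $\eps/2$-far from the bands of all chordal graphs. Changing one edge affects at most $n$ triangles, so $\dist(\Gamma,H)>\eps n^2/4$ for every chordal $H$. Now apply (a) with $\eps/4$. \eoproof

The first polynomial bound for (a) is that of de Joannis de Verclos \cite{JdV}, whose proof also makes use of nodes with nearly complete neighbourhoods.

\section{Conclusions}

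We have determined how far a Bayesian network structure with few immoralities can be from the decomposable models. For a density $\delta$ of immoralities and large $n$, the largest distance is of order $(\delta\log(1/\delta))^{1/3}n^2$, whether or not the topological order has to be kept. We have also shown that the characteristic imsets of general and of decomposable structures can be tested by reading a number of entries that is polynomial in $1/\eps$.

The optimal sample size for decomposable models remains open. It lies between $\Omega(\eps^{-1})$ and $O(\eps^{-3}\log^2(1/\eps))$. By Theorem \ref{thm.lower}, the exponent $3$ cannot be lowered by strengthening Corollary \ref{cor.removal}. A better analysis would have to use how the immoralities are distributed, in addition to their number.

\end{document}
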